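\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Every Condorcet domain has a large restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Condorcet domain is a set of linear orders on which majority voting by an odd number of voters never produces a cycle. Large domains have been found by adding one alternative at a time, guided by two observations: large domains have large restrictions, and they are copious.

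In this paper we prove that the first observation holds in general. Every Condorcet domain has an alternative whose deletion leaves more than a third as many orders, and this is also true on average over the alternatives. For peak-pit domains the average fraction is at least $11/31$, and no constant above $3/8$ is valid. Hence the maximum size $f(n)$ of a Condorcet domain satisfies $f(n+1)<3f(n)$, which proves Fishburn's conjecture $f(n+m)\le f(n+1)f(m+1)$ for $m\le3$ and all $n$.

The second observation does not extend to all large maximal domains. We disprove the conjecture that maximal peak-pit domains are copious. The counterexamples come arbitrarily close to the optimal growth rate for peak-pit domains, although only $O(n)$ pairs of alternatives are ever ranked in both ways.
\end{abstract}

%-----------------------------------------------------------
\section{Introduction}
Pairwise majority voting can produce cycles even when every voter submits a linear order. A \emph{Condorcet domain} is a set of linear orders for which this never happens with an odd number of voters. The classical example is Black's single-peaked domain \cite{black}, which has $2^{n-1}$ orders on $n$ alternatives.

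The maximum size $f(n)$ of a Condorcet domain is known for $n\le 8$ \cite{akello,leedham}. Fishburn \cite{fishburn97} showed with his replacement scheme that $f(n+m-1)\ge f(n)f(m)$, and in particular $f(n+1)\ge 2f(n)$. In the other direction he conjectured \cite{fishburn02} that
\begin{equation}\label{eq:fishburn}
 f(n+m)\le f(n+1)f(m+1).
\end{equation}
Raz \cite{raz} proved that $f(n)$ is at most exponential. Karpov, Markstr\"om, Moros, Riis and Zhou \cite{spin} recently constructed peak-pit domains of size $\Omega(2.2348^n)$.

Our starting point is the paper \cite{kmrz} by Karpov, Markstr\"om, Riis and Zhou. They noticed that the maximum domains for $n\le 8$ have restrictions to $n-1$ alternatives of maximum or nearly maximum size. On this they based a search which glues two large domains together and keeps the copious completions. They also pointed out that little is known about how much of a domain can be lost when one alternative is deleted. A first estimate comes from Shearer's inequality \cite{shearer}, applied to the pairwise comparisons: some deletion shrinks a domain $\D$ by a factor of at most $|\D|^{2/n}$. For maximum domains and large $n$ this factor exceeds $4.99$, by \cite{spin}, so it does not even give the case $m=2$ of \eqref{eq:fishburn}.

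The purpose of this paper is to find out how much of this inductive picture is true for all $n$. Write $\D_{-x}$ for the domain obtained by deleting the alternative $x$. We prove that every Condorcet domain, maximal or not, satisfies
\[
 \sum_x|\D_{-x}|\ \ge\ \frac{n+1}{3}\,|\D|.
\]
The proof is a direct injection. It gives \eqref{eq:fishburn} for $m\le 3$, and it shows that in a maximum domain \emph{every} restriction to $n-1$ alternatives has more than $\frac25f(n-1)$ orders. For peak-pit domains a second method gives the bound $\frac{11}{31}n|\D|$, which is within six percent of the best possible constant. We do not determine the exact constant, and \eqref{eq:fishburn} remains open in general.

We then turn to the step from $n$ to $n+1$. We exhibit two compatible copious domains on five alternatives which have no copious completion. This refutes the conjecture, recorded in \cite{kmrz}, that all maximal peak-pit domains are copious. The same obstruction can be placed in domains of nearly optimal exponential size.

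\subsection{Overview}
Section~\ref{sec:def} collects definitions and basic facts. Section~\ref{sec:general} proves the restriction theorem for all Condorcet domains, and Section~\ref{sec:pp} sharpens it for peak-pit and closed domains. Section~\ref{sec:max} applies these results to maximum domains. In Section~\ref{sec:ext} we construct the maximal domains which are not copious. Section~\ref{sec:summary} summarises the bounds and states some open problems.

%-----------------------------------------------------------
\section{Definitions and Notation}\label{sec:def}
Let $X$ be a set of $n\ge2$ alternatives. Linear orders are written as strings, with the most preferred alternative first. A \emph{domain} is a nonempty set of linear orders on $X$. Its \emph{restriction} to $A\subseteq X$ is the set of orders which it induces on $A$. We write $\D_{-x}$ for the restriction to $X\setminus\{x\}$, and put
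\[
 S(\D)=\sum_{x\in X}|\D_{-x}|.
\]

Under transpositions of neighbouring alternatives, the six orders on a triple form the hexagon
\[
 abc,\quad bac,\quad bca,\quad cba,\quad cab,\quad acb.
\]
Its two sets of alternate vertices, $\{abc,bca,cab\}$ and $\{bac,cba,acb\}$, are called \emph{cyclic}. A domain is a Condorcet domain if and only if no restriction to a triple contains a cyclic set \cite{sen,puppeslinko}. In particular, such a restriction has at most four orders.

A domain is \emph{peak-pit} if in every triple some alternative is never first or never last. Equivalently, its restriction to each triple lies within four consecutive vertices of the hexagon. Let $h(n)$ be the maximum size of a peak-pit domain on $n$ alternatives. A Condorcet domain is \emph{maximum} if it has size $f(n)$, and \emph{maximal} if no other Condorcet domain on $X$ contains it. A \emph{maximal peak-pit domain} is one which no other peak-pit domain on $X$ contains.

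A pair of alternatives is \emph{reversible} in a domain if it occurs in both orders. The domain is \emph{ample} if all pairs are reversible, and \emph{copious} if every restriction to a triple has four orders. For $n\ge3$, copious domains are ample.

The \emph{median} of three orders in a Condorcet domain is their majority order. The domain is \emph{closed} if it contains all its medians. If a median ranks a triple as $abc$, then one of the three orders has both $a$ before $b$ and $b$ before $c$. Adding a median therefore changes no restriction to a triple, so maximal domains and maximal peak-pit domains are closed; see \cite{puppeslinko}.

A domain is \emph{directly connected} if any two of its orders are joined within the domain by transpositions of neighbouring alternatives, with no pair transposed twice. The next lemma is due to Li \cite{li}; see also \cite{gaopeng}. We include a short proof.

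\begin{lemma}\label{lem:li}
A maximal peak-pit domain $\E$ is directly connected, and it is a maximal Condorcet domain.
\end{lemma}
\begin{proof}
Let $u\ne v$ be orders in $\E$, and let $H$ be the set of pairs on which they differ. By induction on $|H|$ we may assume that no third order of $\E$ agrees with $u$ outside $H$. Taking medians with $u$ and $v$, we see that each order of $\E$ agrees on all of $H$ with $u$, or on all of $H$ with $v$. Obtain $u'$ from $u$ by transposing two neighbours which form a pair in $H$.

Consider a triple on which $u'$ differs from both $u$ and $v$. If all three of its pairs are in $H$, then $\E$ has only two opposite orders on it, and together with $u'$ these lie within four consecutive vertices. Otherwise exactly two of its pairs are in $H$. Writing bars for reversed orders, $\bar v,u,u',v,\bar u$ are then consecutive on the hexagon. The restriction of $\E$ lies in $\{\bar v,u,v,\bar u\}$, and since it is peak-pit it omits $\bar u$ or $\bar v$. Thus $\E\cup\{u'\}$ is peak-pit. Hence $u'\in\E$, so $u'=v$.

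It follows that $\E$ restricts to an arc of the hexagon on each triple. If one vertex is added to an arc and no cyclic set arises, the result lies within four consecutive vertices. So any Condorcet domain of the form $\E\cup\{r\}$ is peak-pit, and $r\in\E$.
\end{proof}

%-----------------------------------------------------------
\section{Restrictions of Condorcet Domains}\label{sec:general}
Fix a Condorcet domain $\D$. An \emph{$x$-fibre} is the set of all orders in $\D$ which induce one given order in $\D_{-x}$. The total number of fibres, over all $x$, is $S(\D)$. We say that $x$ \emph{can move up} in $u\in\D$ if it is ranked earlier in some other order of the $x$-fibre of $u$. Moving \emph{down} is defined in the same way. A move may pass any number of alternatives.

A \emph{hinge} is a pair $(u,x)$ such that $x$ can move both up and down in $u$. A \emph{slot} is a triple $(v,w,y)$ such that $v\in\D$ and $w$ immediately precedes $y$ in $v$. The slot is \emph{locked} if $w$ cannot move down and $y$ cannot move up in $v$. Long fibres contain many hinges, while locked slots lie at the ends of fibres. The following lemma sets the two against each other.

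\begin{lemma}\label{lem:hinge}
The number of hinges is at most the number of locked slots.
\end{lemma}
\begin{proof}
For each ordered pair $(w,y)$ which occurs in a slot, we fix a reference order $r=r(w,y)\in\D$. If some order of $\D$ has $y$ before $w$, let $r$ be such an order. Otherwise let $r$ be an order in which $w$ immediately precedes $y$.

\paragraph{The map.}
Let $(u,x)$ be a hinge, and let $w$ and $y$ be the alternatives immediately before and after $x$ in $u$. Choose one order of $\D$ in which $x$ has moved up and one in which it has moved down. In both, $w$ immediately precedes $y$.

The restriction of $\D$ to $\{w,x,y\}$ now contains $xwy$, $wxy$ and $wyx$. It cannot contain $yxw$, which would complete a cyclic set, and it contains at most one of $xyw$ and $ywx$. Consequently $x$ is not between $w$ and $y$ in $r$, and
\begin{equation}\label{eq:side}
\text{in every order of $\D$ with $y$ before $w$, $x$ is on the same side of both as in $r$.}
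\end{equation}
Of the two chosen orders, let $u_*$ be the one with $x$ on the same side of $w,y$ as in $r$, and let $v$ be the other. We map the hinge to the slot $(v,w,y)$.

This slot is locked. Moving $w$ down in $v$ would put $y$ before $w$ without changing the comparison of $x$ with $y$, contrary to \eqref{eq:side}. Moving $y$ up is excluded in the same way, using the comparison of $x$ with $w$.

\paragraph{The map is injective.}
Suppose that two different hinges $(u,x)$ and $(u',x')$ are mapped to $(v,w,y)$. We recover $u$ from $v$ by placing $x$ between $w$ and $y$, so $x\ne x'$. Assume that $x$ precedes $x'$ in $v$, and restrict all orders to $\{w,y,x,x'\}$. Recall that each of $x$ and $x'$ changes side when we pass from $v$ to $r$. There are three cases.
\begin{enumerate}
\item $v=wyxx'$. On $\{w,x,x'\}$ the orders $v,u',u_*,u'_*$ give $wxx'$, $wx'x$, $xwx'$, $x'wx$, and $r$ ranks $w$ last. This makes five orders on a triple.

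\item $v=xx'wy$. On $\{y,x,x'\}$ the orders $v,u,u_*,u'_*$ give $xx'y$, $x'xy$, $x'yx$, $xyx'$, and $r$ ranks $y$ first. Again there are five orders.

\item $v=xwyx'$. Here $u=wxyx'$ and $u'=xwx'y$, while $r$ ranks $x'$ first and $x$ last.

The orders $u'$ and $r$ give $xx'y$ and $x'yx$, so $yxx'$ does not occur. Hence $u_*=wyx'x$. The orders $u$ and $r$ give $wxx'$ and $x'wx$, so $xx'w$ does not occur. Hence $u'_*=x'xwy$. But then $v,u_*,u'_*$ give the cyclic set $\{xyx',\,yx'x,\,x'xy\}$.
\end{enumerate}
Each case is impossible in a Condorcet domain.
\end{proof}

\begin{theorem}\label{thm:main}
Every Condorcet domain $\D$ on $n$ alternatives satisfies
\[
 \sum_{x\in X}|\D_{-x}|\ge\frac{n+1}{3}\,|\D|.
\]
In particular, $|\D_{-x}|>|\D|/3$ for some alternative $x$.
\end{theorem}
\begin{proof}
A fibre with $\ell$ orders gives at least $\ell-2$ hinges, so there are at least $n|\D|-2S(\D)$ hinges. Each $w$-fibre contains exactly one order $v$ in which $w$ cannot move down. Among the resulting $S(\D)$ pairs $(v,w)$ there are exactly $|\D|$ in which $w$ is last. Hence there are at most $S(\D)-|\D|$ locked slots. Lemma~\ref{lem:hinge} gives $n|\D|-2S(\D)\le S(\D)-|\D|$.
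\end{proof}

Since the theorem applies to all subsets of a domain, it also says something about individual voters. The deduction follows the one-inclusion method of Haussler, Littlestone and Warmuth \cite{hlw}.

\begin{corollary}
For every Condorcet domain $\D$ there is a rule for inserting one missing alternative into a ranking of the others, with the following property. For each $u\in\D$ there are at least $\lfloor (n+1)/3\rfloor$ alternatives $x$ such that the rule recovers $u$ from its restriction to $X\setminus\{x\}$.
\end{corollary}
\begin{proof}
A nonempty subset $\D'\subseteq\D$ meets $S(\D')\ge\frac{n+1}{3}|\D'|$ fibres of $\D$. By Hall's theorem we can give each order $\lfloor (n+1)/3\rfloor$ of its fibres, using no fibre twice. The input to the rule determines a fibre, and the rule returns the order to which that fibre was given, if there is one.
\end{proof}

%-----------------------------------------------------------
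\section{Restrictions of peak-pit domains}\label{sec:pp}
For peak-pit domains we can come close to the best constant. We first replace the orders by sets of disjoint pairs, and then estimate how many alternatives these sets leave uncovered.

\subsection{The position of a reversible pair}
Throughout this subsection $\E$ is a maximal peak-pit domain. Let $e=\{x,y\}$ be reversible in $\E$. By Lemma~\ref{lem:li} there are two orders in $\E$ which differ only by a transposition of $e$. Let $B(e)$ be the set of alternatives which precede $e$ in these orders. A peak-pit domain cannot have all of $txy,tyx,xyt,yxt$ on a triple. Hence $B(e)$ does not depend on the choice of the two orders, and
\begin{equation}\label{eq:B}
t\in B(e)\ \text{ if $txy$ and $tyx$ both occur},\qquad
t\notin B(e)\ \text{ if $xyt$ and $yxt$ both occur}.
\end{equation}
Two pairs are \emph{independent} if all four combinations of their orders occur in $\E$.

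\begin{lemma}\label{lem:nested}
If $e$ and $e'$ are independent, then $B(e)\cup e\subseteq B(e')$ or $B(e')\cup e'\subseteq B(e)$.
\end{lemma}
\begin{proof}
Let $e'=\{z,w\}$. Apply direct connectedness to two orders which have $z$ before $w$ and differ on $e$. This gives a transposition of $e$ within $\E$ during which $z$ precedes $w$. Likewise there is one during which $w$ precedes $z$. In both, the alternatives appear in the three groups $B(e)$, $e$, $X\setminus(B(e)\cup e)$, in this order. So $z$ and $w$ lie in the same group, and that group is not $e$.

If it is the last group, then \eqref{eq:B} gives $B(e)\cup e\subseteq B(e')$. If it is the first, then \eqref{eq:B} shows that no alternative outside $B(e)$ lies in $B(e')$, so $B(e')\cup e'\subseteq B(e)$.
\end{proof}

Let $G\subseteq X$ have size $g$, and let $e\subseteq G$ be reversible. The \emph{type} of $e$ in $G$ is $(a,b)$, where $a=|B(e)\cap G|$ and $b=g-2-a$. We call $e$ \emph{outer} if $a=0$ or $b=0$.

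\begin{lemma}\label{lem:outer}
A set $G$ of size $g$ contains at most $g$ outer pairs.
\end{lemma}
\begin{proof}
Regard the pairs with $a=0$ as the edges of a graph. If $px$ and $xq$ are edges, then $pxq$, $xpq$, $xqp$ and $qxp$ all occur, so $x$ is never last in $\{p,x,q\}$. Every order ranks some vertex of a cycle after both its neighbours, so the graph is a forest. By symmetry, the pairs with $b=0$ also form a forest.

An endpoint of an edge in the first forest can be ranked first in $G$, and an endpoint of an edge in the second can be ranked last. Since $\E$ is peak-pit, at most two alternatives can do both. If both forests have edges, they therefore have at most $(g+2)-2$ edges together. If one has none, the bound is immediate.
\end{proof}

Define numbers $c(g)$ by
\[
\begin{array}{c|cccccccc}
g&0&1&2&3&4&5&6&\ge7\\ \hline
c(g)&0&10&9&12&12&17&12&22
\end{array}
\]
and give a pair of type $(a,b)$ the \emph{weight} $W(a,b)=\max\{0,\,22-c(a)-c(b)\}$.

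\begin{lemma}\label{lem:weight}
The reversible pairs in a set $G$ of size $g$ have total weight at most $20g-2c(g)$.
\end{lemma}
\begin{proof}
For $g\le1$ both sides are zero. For $2\le g\le 8$ there are at most $\binom g2$ pairs, and at most $g$ of them are outer. This gives the bounds in Table~\ref{tab:weights}. For $g\ge9$ the right-hand side is positive, and the only types of positive weight are $(2,6)$ and $(6,2)$. These have weight $1$ and occur for $g=10$, where $45\le156$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The weights used in Lemma~\ref{lem:weight}.}\label{tab:weights}
\begin{tabular}{ccccc}
\toprule
$g$ & \textbf{Outer weight} & \textbf{Largest other weight} & \textbf{Total at most} & $20g-2c(g)$\\
\midrule
2 & 22 & -- & $22$ & 22\\
3 & 12 & -- & $3\cdot12=36$ & 36\\
4 & 13 & 2 & $4\cdot13+2\cdot2=56$ & 56\\
5 & 10 & 3 & $5\cdot10+5\cdot3=65$ & 66\\
6 & 10 & 4 & $6\cdot10+9\cdot4=96$ & 96\\
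7 & 5 & 1 & $7\cdot5+14\cdot1=49$ & 96\\
8 & 10 & 1 & $8\cdot10+20\cdot1=100$ & 116\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The lower bounds}
We use the compression lemma of Alon \cite{alon} and Frankl \cite{frankl}. For every family $\mathcal A$ of subsets of a finite set $Y$ there is a family $\Delta$ of subsets of $Y$, closed under taking subsets, such that $|\Delta|=|\mathcal A|$ and
\begin{equation}\label{eq:shift}
 |\{M\in\Delta: M\subseteq T\}|\le|\{A\cap T:A\in\mathcal A\}|\qquad\text{for all }T\subseteq Y.
\end{equation}

\begin{theorem}\label{thm:pp}
Every peak-pit domain $\D$ on $n$ alternatives satisfies $S(\D)\ge\frac{11}{31}\,n|\D|$.
\end{theorem}
\begin{proof}
Choose a maximal peak-pit domain $\E\supseteq\D$, and define the sets $B(e)$ in $\E$. Represent each order of $\D$ by the set of pairs on which it differs from a fixed order, and apply the compression lemma to this family. By \eqref{eq:shift}, the pairs in any $M\in\Delta$ are reversible and pairwise independent. By Lemma~\ref{lem:nested} they can be listed as $e_1,\dots,e_k$ with $B(e_i)\cup e_i\subseteq B(e_{i+1})$. In particular they are disjoint.

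Take $T$ in \eqref{eq:shift} to be the set of pairs avoiding $x$, and sum over $x$. This gives
\[
 S(\D)\ge U,\qquad\text{where } U=\sum_{M\in\Delta}(n-2|M|).
\]

The alternatives not covered by $M$ are partitioned into the possibly empty \emph{gaps}
\[
 G_0=B(e_1),\qquad G_i=B(e_{i+1})\setminus(B(e_i)\cup e_i)\ \ (0<i<k),\qquad G_k=X\setminus(B(e_k)\cup e_k).
\]
For $M=\emptyset$ the only gap is $X$. Put $c(M)=\sum_i c(|G_i|)$ and $W(M)=\sum_{i=1}^kW(|G_{i-1}|,|G_i|)$. Each gap appears in at most two terms of $W(M)$, so
\begin{equation}\label{eq:lower}
 W(M)\ge 22|M|-2c(M).
\end{equation}

Removing $e_i$ from $M$ gives a member $M'$ of $\Delta$ in which $G=G_{i-1}\cup e_i\cup G_i$ is a gap. The type of $e_i$ in $G$ is $(|G_{i-1}|,|G_i|)$, and $M'$ and $e_i$ together determine $M$. We may therefore group the terms of $\sum_MW(M)$ according to $M'$ and $G$. Lemma~\ref{lem:weight} then gives
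\begin{equation}\label{eq:upper}
 \sum_{M\in\Delta}W(M)\le\sum_{M'\in\Delta}\bigl(20(n-2|M'|)-2c(M')\bigr).
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper} we have $22\sum_M|M|\le20U$. Since $2\sum_M|M|=n|\D|-U$, it follows that $11n|\D|\le31U$.
\end{proof}

The two methods can be combined. This shows that for maximal domains the constant $1/3$ is not the best one, even when never-middle conditions are allowed.

\begin{prop}\label{prop:closed}
Every closed Condorcet domain $\D$ satisfies $S(\D)>\frac{21}{62}\,n|\D|$.
\end{prop}
\begin{proof}
Write $S=S(\D)$. Call a slot $(v,w,y)$ \emph{open} if $w$ can move down and $y$ can move up, and let $P$ be the number of open slots. There are $S-|\D|$ slots in which $w$ cannot move down, and $n|\D|-S$ slots in which $y$ can move up. So the number of locked slots is $S-|\D|-(n|\D|-S-P)$. There are at least $n|\D|-2S$ hinges, and Lemma~\ref{lem:hinge} gives
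\[
 4S\ge(2n+1)|\D|-P.
\]
At an open slot, the median of $v$ and the results of the two moves is $v$ with $w$ and $y$ transposed. This order lies in $\D$.

Split $\D$ into its connected components under transpositions of neighbours. A component $\C$ restricts to an arc of the hexagon on each triple, so it is peak-pit. At an open slot with $v\in\C$ the alternative $w$ can move down within $\C$. By Theorem~\ref{thm:pp} there are at most $n|\C|-S(\C)\le\frac{20}{31}n|\C|$ such slots. Hence $P\le\frac{20}{31}n|\D|$, and the result follows.
\end{proof}

\subsection{Domains with small restrictions}\label{sec:linked}
Let $\D_1,\dots,\D_m$ be peak-pit domains on disjoint \emph{blocks}, each with at least two alternatives. Their \emph{linked product} is formed as follows. Concatenate one order from each $\D_j$. Then, at any subset of the $m-1$ boundaries, transpose the two alternatives which meet there. For two blocks these are the orders used in \cite[Proposition~1]{kmrz}.

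The linked product has $2^{m-1}\prod_j|\D_j|$ orders, and it is peak-pit. Indeed, if exactly two members of a triple share a block, then the third is never last when it comes from an earlier block, and never first when it comes from a later one. If the triple meets three blocks, then its member from the earliest block is never last.

\begin{prop}\label{prop:example}
For every even $n\ge4$ there is a peak-pit domain with $S(\D)\le(\frac38n+\frac12)|\D|$.
\end{prop}
\begin{proof}
Take the linked product of $n/2$ blocks of size two, each with both orders. Let $\{x,x'\}$ be a block other than the first and last. Fix all choices except the order of this block and the transpositions at its two boundaries. Let $p$ be last in the preceding block and $q$ first in the following block. The eight resulting orders differ only in four consecutive positions, and deleting $x$ leaves one of $px'q$, $x'pq$, $pqx'$ there. So $|\D_{-x}|\le\frac38|\D|$. For the four alternatives in the end blocks, the same argument gives $|\D_{-x}|\le\frac24|\D|$.
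\end{proof}

%-----------------------------------------------------------
\section{Consequences for maximum domains}\label{sec:max}
We now apply these bounds to the size functions.

\begin{theorem}\label{thm:ratio}
For all $n\ge2$,
\[
 2\le\frac{f(n)}{f(n-1)}\le\min\Bigl\{\frac{3n}{n+1},\frac{62}{21}\Bigr\}
 \qquad\text{and}\qquad
 2\le\frac{h(n)}{h(n-1)}\le\frac{31}{11}.
\]
Fishburn's inequality \eqref{eq:fishburn} holds whenever $\min\{n,m\}\le3$.
\end{theorem}
\begin{proof}
The lower bounds are well known: a new alternative can be inserted in the last or second-to-last position of every order. For the upper bounds, apply Theorem~\ref{thm:main}, Proposition~\ref{prop:closed} and Theorem~\ref{thm:pp} to a largest domain in the relevant class. Both the Condorcet property and the peak-pit property pass to restrictions.

Iterating gives $f(n+m)\le3^{m-1}f(n+1)$. Since $f(2)=2$, $f(3)=4$ and $f(4)=9$, we have $3^{m-1}\le f(m+1)$ for $m\le3$.
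\end{proof}

Multiplying the ratios gives $f(n)\le 2\cdot3^{n-1}/(n+1)$. Section~\ref{sec:general} thus contains, as a by-product, an elementary proof of Raz's exponential bound for Condorcet domains.

The next result is a version, valid for all $n$, of the observation in \cite{kmrz} that maximum domains have large restrictions.

\begin{prop}
Let $\D$ be a maximum Condorcet domain on $n$ alternatives. Then every alternative $x$ satisfies $|\D_{-x}|>\frac15|\D|\ge\frac25f(n-1)$, and some $x$ satisfies $|\D_{-x}|>\frac23f(n-1)$.
\end{prop}
\begin{proof}
The last claim follows from Theorem~\ref{thm:main} and $|\D|\ge2f(n-1)$.

For the first, add a twin $x'$ of $x$. An $x$-fibre of size $\ell$ allows $\ell$ positions for $x$. Place $x$ and $x'$ in any two of these, possibly the same, with $x$ before $x'$. Deleting either twin gives a copy of $\D$, and $x$ is never last in a triple containing both twins. So we obtain a Condorcet domain on $n+1$ alternatives. Summing over the $x$-fibres and using the Cauchy--Schwarz inequality,
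\[
 3|\D|>f(n+1)\ge\sum\binom{\ell+1}{2}\ge\frac{|\D|}{2}\Bigl(\frac{|\D|}{|\D_{-x}|}+1\Bigr).
\]
Hence $|\D|/|\D_{-x}|<5$.
\end{proof}

%-----------------------------------------------------------
\section{An obstruction to inductive extension}\label{sec:ext}
The extension step of \cite{kmrz} takes domains on $X\setminus\{x\}$ and $X\setminus\{y\}$ which agree on their common alternatives. It then assigns never conditions to the triples containing both $x$ and $y$. We show that four further alternatives can force $x$ to precede $y$, whichever conditions are chosen.

\paragraph{The construction.}
Let $\D_1,\dots,\D_m$, with $m\ge2$, be maximal peak-pit domains on disjoint sets $R_1,\dots,R_m$, each of size at least two. Between $R_j$ and $R_{j+1}$ insert two blocks $P_j=\{a_j,b_j\}$ and $Q_j=\{c_j,d_j\}$, in this order, each with both of its orders.

Let $\F$ consist of the linked product of all these blocks, together with the following \emph{extra orders}. Take a concatenation with no boundary transpositions, and choose an index $j<m$, which we omit from the notation. The concatenation contains a consecutive string $x\,p\,p'\,q\,q'\,y$, where $x$ is last in $R_j$ and $y$ is first in $R_{j+1}$. Replace this string by
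\[
 p\,q\,x\,p'\,q'\,y\quad\text{if }(p,q)\in\{(a,c),(b,d)\},\qquad
 x\,p\,q\,y\,p'\,q'\quad\text{if }(p,q)\in\{(a,d),(b,c)\}.
\]
Thus $x$ can pass the chains $ac$ and $bd$, while $y$ can pass the chains $ad$ and $bc$. Each rule on its own is a two-chain join of the kind used in \cite{kmrz,spin}. The obstruction comes from using different chains on the two sides.

\begin{lemma}\label{lem:Fpp}
The domain $\F$ is peak-pit.
\end{lemma}
\begin{proof}
Each block is always ranked by an order from its own domain. Two alternatives from different blocks are out of block order only if one is last in the earlier block and the other is first in the later block. Triples which meet at most two blocks are therefore handled as in Section~\ref{sec:linked}.

Let $r,s,t$ lie in three different blocks, in this order. When $r$ precedes $t$, the triple is ranked $rst$, $srt$ or $rts$. The alternative $t$ precedes $r$ only in an extra order with $(r,t)=(x,q)$ or $(r,t)=(p',y)$. In that case $r$ and $t$ determine $p,p',q,q'$, so the triple receives just one further order. It is either $str$, and then $t$ is never first, or $trs$, and then $r$ is never last.
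\end{proof}

\begin{lemma}\label{lem:jam}
Let $x$ be last in some order of $\D_j$, and let $y$ be first in some order of $\D_{j+1}$. Let $\F_6$ be the restriction of $\F$ to $\{x,a,b,c,d,y\}$. Then $x$ precedes $y$ in every order of every Condorcet domain containing $\F_6$.
\end{lemma}
\begin{proof}
The domain $\F_6$ already has four orders on each of the following triples, so every Condorcet domain containing it obeys the stated conditions:
\[
\begin{array}{ll}
cdy,\ dcy,\ cyd,\ dyc: & y\text{ is never first in }\{c,d,y\},\\
xbc,\ bxc,\ xcb,\ cxb: & x\text{ is never last in }\{x,b,c\},\\
bcy,\ cby,\ byc,\ ybc: & b\text{ is never last in }\{b,c,y\}.
\end{array}
\]
The last two lines also hold with $(a,d)$ in place of $(b,c)$.

Suppose that $y$ precedes $x$ in some order. By the first condition, $c$ or $d$ precedes $y$, and by symmetry we may assume that $c$ does. By the second condition, $x$ precedes $b$. The four alternatives are then ranked $cyxb$, which violates the third condition.
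\end{proof}

\begin{prop}\label{prop:six}
There is a peak-pit maximal Condorcet domain on six alternatives which is not ample, and hence not copious.
\end{prop}
\begin{proof}
Take a maximal peak-pit domain containing $\F_6$, and apply Lemmas~\ref{lem:li} and~\ref{lem:jam}.
\end{proof}

Such a domain must be present in the complete enumeration of \cite{akello}, but we have not seen it pointed out. Every triple of $\F_6$ which does not contain both $x$ and $y$ has four orders. The two restrictions obtained by deleting $x$ and $y$ are therefore compatible copious domains, and they have no copious completion.

\begin{prop}\label{prop:bounded}
Suppose that $|R_j|\le k$ for all $j$. In any maximal peak-pit domain $\E\supseteq\F$, each alternative belongs to fewer than $3(k+4)$ reversible pairs.
\end{prop}
\begin{proof}
By maximality of $\D_j$, the restriction of $\E$ to $R_j$ equals $\D_j$. In any order of $\E$, Lemma~\ref{lem:jam} therefore applies to the last member of $R_j$ and the first member of $R_{j+1}$. So all of $R_j$ always precedes all of $R_{j+1}$.

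Each $\D_j$ has at least two possible first alternatives. Otherwise we could add an order with its first two alternatives transposed, and the domain would remain peak-pit. Let $y\ne y'$ be possible first alternatives of $\D_{j+1}$, and let $t\in P_j\cup Q_j$. The domain $\F$ has the four orders $tyy'$, $ty'y$, $yty'$, $y'ty$. Hence $t$ precedes some member of $R_{j+1}$ in every order of $\E$. By symmetry, $t$ always follows some member of $R_j$.

Put $V_j=R_j\cup P_j\cup Q_j$ for $j<m$, and $V_m=R_m$. Let $i\ge j+2$. In every order of $\E$, each member of $V_j$ precedes some member of $R_{j+1}$. It therefore precedes all of $R_i$, and so all of $V_i$. Thus a member of $V_j$ can form reversible pairs only with members of $V_{j-1}\cup V_j\cup V_{j+1}$.
\end{proof}

Concatenation gives $h(n+m)\ge h(n)h(m)$, so the growth rate $\lambda=\lim h(n)^{1/n}$ exists. By \cite{spin} we have $\lambda>2.2348$.

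\begin{theorem}\label{thm:sparse}
For every $0<\varepsilon<1$ there is a constant $C$ such that, for all sufficiently large $n$, there is a peak-pit maximal Condorcet domain on $n$ alternatives which has at least $(\lambda-\varepsilon)^n$ orders, and in which each alternative belongs to at most $C$ reversible pairs.
\end{theorem}
\begin{proof}
Choose $k\ge2$ such that $h(s)\ge(\lambda-\varepsilon)^{s+4}$ for $s=k$ and $s=k+1$. For large $n$ we can write $n+4=\sum_{j=1}^m(s_j+4)$ with $m\ge2$ and each $s_j\in\{k,k+1\}$. Let $\D_j$ be a peak-pit domain of size $h(s_j)$ on $s_j$ alternatives.

Then $\F$ is a domain on $n$ alternatives with at least $\prod_jh(s_j)\ge(\lambda-\varepsilon)^n$ orders. By Lemma~\ref{lem:Fpp} it lies in a maximal peak-pit domain, and by Lemma~\ref{lem:li} this is a maximal Condorcet domain. Proposition~\ref{prop:bounded} gives the result with $C=3(k+5)$.
\end{proof}

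In these domains all voters agree on all but $O(n)$ pairs. Since the domains are directly connected, their diameter is $O(n)$ as well.

%-----------------------------------------------------------
\section{Summary of bounds}\label{sec:summary}
For a class of domains, let $\alpha$ be the infimum of $S(\D)/(n|\D|)$. This is the fraction of the orders which is guaranteed to survive, on average, when one alternative is deleted. Table~\ref{tab:summary} lists our bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $\alpha$ and on the ratio of consecutive maximum sizes.}\label{tab:summary}
\begin{tabular}{lccc}
\toprule
\textbf{Class} & \textbf{$\alpha$ is at least} & \textbf{$\alpha$ is at most} & \textbf{Ratio is at most}\\
\midrule
All Condorcet domains & $1/3\approx0.333$ & $3/8=0.375$ & $62/21\approx2.952$\\
Peak-pit domains & $11/31\approx0.355$ & $3/8=0.375$ & $31/11\approx2.818$\\
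\bottomrule
\end{tabular}
\end{table}

\begin{problem}
Does every Condorcet domain satisfy $S(\D)\ge\frac38n|\D|$?
\end{problem}

By Proposition~\ref{prop:example} this would be best possible. Since $(8/3)^3<20=f(5)$, it would also give \eqref{eq:fishburn} for $m=4$.

Theorem~\ref{thm:sparse} shows that maximality and a nearly optimal growth rate do not force copiousness. It leaves the domains of exactly maximum size undecided.

\begin{problem}
Is every maximum Condorcet domain copious?
\end{problem}

%-----------------------------------------------------------
\end{document}
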